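# Power laws govern the number of generations needed for iterated learning in deep linear networks

Claude

*Autonomous unpublished manuscript*

A language passed between generations of learners can lose its irregular parts and keep its structured ones. Jarvis, Klein, Rosman and Saxe recently showed that, in deep linear networks, one generation can fail to make this separation where many succeed. Here we determine when the separation is possible and how many generations it takes. We first solve their model at every depth, optimizing over all choices of stopping times. The outcome depends on a ratio $p$ of convergence rates. If $p<1$, no number of generations makes the error on the maintained modes arbitrarily small. If $p>1$, the least error of $G$ deep learners is asymptotic to an explicit constant times $G^{1-p}(\log G)^{-p}$, and a common stopping time attains it. We then fix the tolerance and find the exact order of the number of generations as two modes approach each other. Finally, we drop the assumption that learners begin aligned with the data. For two-layer networks with whitened inputs and random orthogonal weights, the optimal error is $G^{-(p-1)/2}$ up to logarithms. Random initialization therefore squares the number of generations required.

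iterated learning | linear neural networks | early stopping | self-distillation

> **Significance.** Iterated learning explains linguistic structure by selective forgetting. Every learner who forgets some of the irregular part of a language also damages the regular part, and this damage accumulates. We compute the least damage that a chain of linear networks can incur. The answer identifies which structures survive transmission, when depth helps, and what it costs for learners to start with no knowledge of the language.

Languages are acquired from speakers who themselves acquired them imperfectly. Iterated learning (IL) models this process as a chain of learners, each trained on the output of the last, and it can produce compositional structure in the laboratory (1). For the chain to be useful it must forget selectively.

Jarvis et al. (2) made this requirement precise using the exact dynamics of linear networks (3). A language is a linear map, its concepts are singular modes, and the bottleneck is limited training time. Their Theorem 2 states that multiple generations are necessary to guarantee the removal of only the unwanted modes. The argument gives an example on which one generation fails, and then shows that a removable mode eventually becomes slow enough to be excluded. No rate is stated. The argument also treats a converged mode as unchanged, although each generation weakens it slightly, and it takes the singular vectors to be fixed.

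In this work we replace that theorem by matching upper and lower bounds which account for both effects. We begin with the dynamics and their relation to earlier models. We then count generations for aligned and for randomly initialized learners, and apply the results to compositional datasets. Complete proofs are in the *SI Appendix* at the end.

## Iterated Learning Dynamics at Any Depth

Consider a linear network with $D\ge1$ weight layers, trained by gradient flow on the quadratic loss with unit time constant. The *aligned model* of refs. 2 and 3 makes two assumptions. The right singular vectors of the input–output correlation $\Sigma^{yx}$ are eigenvectors of the input correlation $\Sigma^x$, and the weights start aligned with the singular vectors.

Mode $\alpha$ has singular value $\lambda_\alpha$, input variance $\delta_\alpha>0$ and strength $x_\alpha=\lambda_\alpha/\delta_\alpha$. Each learner starts every mode at a strength $\varepsilon$ with $0<\varepsilon<\min_\alpha x_\alpha$ (written $\pi_0$ in ref. 2). Its strength on a mode with target $x$ obeys

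$$\dot\pi=\delta\,h(\pi)\,(x-\pi),\qquad \pi(0)=\varepsilon,\qquad h(\pi)=D\pi^{2-2/D}. \tag{1}$$

For $D\ge2$, Theorems 1 and 2 use only that $h$ is smooth and positive with $h'>0$. They therefore also cover unequal positive layer weights $w_l$, for which the differences $w_l^2-w_j^2$ are conserved and $h=\sum_l\prod_{j\ne l}w_j^2$.

Write $F_T(x)=\pi(T)$. This value lies in $(\varepsilon,x)$ and increases with $x$ and $T$. A *schedule* is a list of positive stopping times $T_1,\dots,T_G$. Each learner relabels the inputs for the next, so

$$x_\alpha^0=x_\alpha,\qquad x_\alpha^g=F_{T_g}(x_\alpha^{g-1}),$$

where $F$ is computed with $\delta=\delta_\alpha$.

**Definition 1:** Split the modes into nonempty sets $\mathcal M$ (maintained) and $\mathcal R$ (removable). Fix $\theta$ with $\varepsilon<\theta<x_\beta$ for all $\beta\in\mathcal R$. A schedule is *admissible* if $x_\beta^G\le\theta$ for all $\beta\in\mathcal R$. Its *error* is $\max_{\alpha\in\mathcal M}(x_\alpha-x_\alpha^G)$. Let $E_G$ be the infimum of the error over admissible schedules of length $G$.

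Three functions describe what one generation forgets:

$$\kappa(x)=\delta h(x),\qquad \gamma(x)=\frac{h'(x)}{h(x)},\qquad A(x)=(x-\varepsilon)\exp\int_\varepsilon^x\frac{h(x)-h(b)}{h(b)(x-b)}\,db .$$

A long generation weakens a mode by about $A(x)e^{-\kappa(x)T}$, so we call $\kappa$ the *convergence rate*. We write $\kappa_\alpha,\gamma_\alpha,A_\alpha$ for the values on mode $\alpha$ of the original dataset.

## Comparison to Prior Results on Repeated Training

A single deep linear network separates modes in the limit $\varepsilon\to0$ (4, 5). We follow ref. 2 in holding $\varepsilon$ fixed, since it is a property of the learner. For Bayesian learners, Chazelle and Wang (6) show that lengthening the training sessions can preserve a language. Our problem also demands that part of the language be removed.

IL with relabeling is a form of self-distillation. Mobahi et al. (7) show that repeated kernel regression suppresses weak components relative to strong ones, and that rounds close to interpolation improve this effect. Our use of many nearly converged learners follows that idea. Later work studies the statistical risk of repeated distillation (8, 9) and self-training (10) in linear regression. In those models the input spectrum decides which components shrink fastest. In a deep network, a mode is also forgotten faster as it weakens, and this feedback shapes our results. To our knowledge, optimal generation counts for deep linear learners were not previously known.

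## The Number of Generations for Aligned Learners

**The Cost of Accuracy.** Put

$$\kappa_{\mathcal M}=\min_{\alpha\in\mathcal M}\kappa_\alpha,\qquad \kappa_{\mathcal R}=\max_{\beta\in\mathcal R}\kappa_\beta,\qquad p=\kappa_{\mathcal M}/\kappa_{\mathcal R}.$$

Letting $\alpha\in\mathcal M$ and $\beta\in\mathcal R$ range over the modes that attain these two rates, define

$$B=\max_\alpha A_\alpha,\qquad K=\min_\beta A_\beta\gamma_\beta,\qquad K_1=\max_\beta\log\frac{x_\beta-\varepsilon}{\theta-\varepsilon}.$$

**Theorem 1.** *Fix any dataset and depth in the aligned model.*

*(i) If $p<1$, then $\inf_G E_G>0$.*

*(ii) If $p>1$, then as $G\to\infty$,*

$$E_G=(1+o(1))\,B\,G^{1-p}\times\begin{cases}(K\log G)^{-p},&D\ge2,\\ K_1^{\,p},&D=1.\end{cases}$$

*Schedules with $T_1=\dots=T_G$ attain this value, including the constant.*

**Proof Sketch:** Let $q_g=e^{-\kappa_{\mathcal R}T_g}$. The error is at least about $B\sum_g q_g^p$. For deep learners, a potential function shows that removal forces $\sum_g q_g\ge(1-o(1))/(K\log G)$. Convexity gives the lower bound, and equal stopping times match it (*SI Appendix*, section B).

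For two equal layers and one mode of each kind, $p=\lambda_\alpha/\lambda_\beta$ and

$$E_G\sim \frac{x_\alpha(x_\alpha/\varepsilon-1)}{(x_\beta/\varepsilon-1)^p}\cdot\frac{G^{1-p}}{(\log G)^p}.$$

At any depth $D\ge2$, reaching error $\rho$ takes of order $(\rho\log^p(1/\rho))^{-1/(p-1)}$ generations. Thus on every dataset with $p>1$, high accuracy requires arbitrarily many generations.

The theorem also identifies which modes can be kept. With equal layers, $\kappa_\alpha=D\,\delta_\alpha^{2/D-1}\lambda_\alpha^{2-2/D}$. This orders the modes by singular value at $D=2$, but need not do so at other depths. For example, take $D=4$ and two modes with $(\delta,x)=(6,1)$ and $(1,4)$. Their singular values are 6 and 4, while their convergence rates are 24 and 32. IL can remove the first and keep the second to any accuracy, but it cannot do the reverse.

**The Cost of Similar Modes.** Jarvis et al. (2) work at a fixed tolerance and exhibit a failure of one generation. In that regime we show that every fixed number of generations can fail, and we find the order of the number needed.

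**Theorem 2.** *Let $D\ge2$, and take two modes with the same input variance and strengths $x$ and $x-\Delta$. Fix $\rho>0$ and $\theta$ with $\varepsilon<\theta<x-\rho$. Let $G^*(\Delta)$ be the least length of a schedule which leaves the first mode at or above $x-\rho$ and the second at or below $\theta$. As $\Delta\to0$,*

$$G^*(\Delta)=\Theta\!\left(\big(\Delta\log(1/\Delta)\big)^{-1/S}\right),\qquad S=\log\frac{h(x)}{h(x-\rho)}.$$

**Proof Sketch:** Measure strength by $\log h$. A generation which lowers a mode by $s$ magnifies small gaps by $\exp(s\log(1/s)+O(s))$. The losses may total at most $S$, so the magnification is at most of order $G^S$. Equal losses attain this, and a gap of order $1/\log G$ is enough to complete the removal (*SI Appendix*, section C).

With equal layers, $S=(2-2/D)\log(x/(x-\rho))$. For two layers and a permitted loss of 5%, the exponent $1/S$ is about 19.5. Additional layers reduce the exponent, but never by more than half.

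## The Number of Generations for Randomly Initialized Learners

An aligned learner already knows the singular vectors of the language. We now remove this knowledge.

Take $D=2$ with $n$ whitened inputs ($\Sigma^x=I_n$), $m$ hidden units and $m$ outputs, where $n\ge m+5$. Each generation independently draws its layers as

$$W^2(0)=\sqrt\varepsilon\,U_0,\qquad W^1(0)=\sqrt\varepsilon\,V_0^T.$$

Here $U_0\in\mathbb R^{m\times m}$ and $V_0\in\mathbb R^{n\times m}$ are independent, uniformly random matrices with orthonormal columns. This is the orthogonal initialization of ref. 3 with gain $\sqrt\varepsilon$.

Let $W_0=\Sigma^{yx}$ have singular values $\sigma_1\ge\dots\ge\sigma_m$. Generation $g$ runs gradient flow on $\frac12\|W_{g-1}-W^2W^1\|^2$ for time $T_g$ and returns $W_g=W^2W^1$. The norm is the Frobenius norm. We aim to maintain the leading $k<m$ modes, so let $X_g$ be a rank-$k$ truncated singular value decomposition of $W_g$.

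**Definition 2:** Let $\tilde E_G$ be the infimum of $\big(\mathbb E\max_{g\le G}\|X_g-X_0\|^2\big)^{1/2}$ over deterministic schedules for which $\sigma_{k+1}(W_G)\le\theta$ with probability at least $1/2$.

The maximum asks that the modes be maintained throughout the chain. Definition 1 does the same, because aligned errors only increase.

**Theorem 3.** *Suppose $\varepsilon<\theta<\sigma_{k+1}<\sigma_k$ and put $p=\sigma_k/\sigma_{k+1}$. There are $c,C>0$ such that, for all large $G$,*

$$c\,G^{1-p}(\log G)^{-2p}\le\tilde E_G^{\,2}\le C\,G^{1-p}(\log G)^{3-p}.$$

*The upper bound is attained with a common stopping time which gives $\sigma_{k+1}(W_G)\le\theta$ for every draw of the initial weights.*

**Proof Sketch:** A random learner weakens each singular value at least as much as an aligned one does. It also rotates the maintained singular vectors by roughly $e^{-\sigma_kT}$, the square root of the aligned loss. By symmetry these rotations have mean zero to first order, so they accumulate as a random walk (*SI Appendix*, sections D and E).

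Error $\rho$ therefore takes $\rho^{-2/(p-1)+o(1)}$ random learners, against $\rho^{-1/(p-1)+o(1)}$ aligned ones.

## Consequences for Compositional Datasets

The datasets of ref. 2 contain $2^{n_x}$ examples. They have $k_x$ noncompositional input blocks and $k_y$ noncompositional output blocks, each of scale $r$. Put $\omega_x=k_xr^2/2^{n_x}$ and $\omega_y=k_yr^2/2^{n_x}$. By Eqs. 6–13 of that paper, the three types of mode have

$$(\delta,x^2)=\Big(1+\omega_x,\ \frac{1+\omega_y}{1+\omega_x}\Big),\quad\Big(1+\omega_x,\ \frac{\omega_y}{1+\omega_x}\Big),\quad\Big(\omega_x,\ \frac{\omega_y}{\omega_x}\Big).$$

The first type carries the compositional structure.

**Observation 4.** *Suppose all three types occur, with strengths above $\theta$, and the layers start equal. In Theorem 1, maintaining only the first type gives $p=(1+1/\omega_y)^{1-1/D}$. Removing only the third gives $p=(1+1/\omega_x)^{1/D}$.*

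**Proof:** Substituting in $\kappa=D\delta(x^2)^{1-1/D}$ shows that these expressions are $\kappa_1/\kappa_2$ and $\kappa_2/\kappa_3$. Both are at least 1, so $\kappa_1\ge\kappa_2\ge\kappa_3$. ∎

Depth is needed for the first task, in agreement with ref. 2. At $D=1$, the excess strengths $x-\varepsilon$ of the first two types shrink by the same factor. The second task is possible without depth, and shallow networks have the best exponent. On the dataset of Fig. 2 of ref. 2, where $\omega_x=3/2$, the error is of order $G^{-2/3}$ for one layer and about $G^{-0.29}$ for two. This comparison concerns large $G$ at fixed $\varepsilon$, and does not describe a run of ten generations.

## Discussion

Accurate IL keeps the modes that converge fastest, and it pays for accuracy with a power law in the number of generations. Varying the stopping time does not improve the leading term. When learners start from random weights, the concepts themselves drift, and the exponent is halved.

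Several questions remain open. Theorem 1 does not classify the tie $p=1$. Theorem 3 leaves a logarithmic gap, and it is restricted to two layers, whitened inputs and the stated widths. We also do not treat a transmission bottleneck, in which each learner sees only some of the examples.

## Materials and Methods

All results are analytical. Eq. 1 is due to Saxe et al. (3). The matrix Riccati solution in section D goes back to Fukumizu (11) and was developed by Braun et al. (12). Lemma 2(a) is an instance of the classical order preservation of Riccati flows (13). We verify both facts where they are used.

## SI Appendix

Positive constants $c,C$ may change between lines. They depend on the fixed parameters of each theorem, and never on $G$, $\Delta$ or the schedule.

### A. One Aligned Generation

Write $\ell=\ell_T(x)=x-F_T(x)$. For $D\ge2$, let $f_T$ be the map $F_T$ in the coordinate $\xi=\log h(x)$, and put $s=\xi-f_T(\xi)$.

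**Lemma 1.** *The following hold uniformly for $T>0$ and $x$ in a compact subset of $(\varepsilon,\infty)$.*

*(a) $e^{-C\ell}A(x)e^{-\kappa(x)T}\le\ell\le A(x)e^{-\kappa(x)T}$.*

*(b) If $D\ge2$ and $F_T(x)\ge\theta$, then $\log f_T'(\xi)=s\log(1/s)+O(s)$.*

**Proof:** Put $F=F_T(x)$. Separating variables in Eq. 1 gives

$$\delta T=\int_\varepsilon^{F}\frac{db}{h(b)(x-b)}. \tag{2}$$

Multiply by $h(x)$ and split off $1/(x-b)$ from the integrand. This yields

$$\kappa(x)T=\log\frac{A(x)}{\ell}-\int_F^x\frac{h(x)-h(b)}{h(b)(x-b)}\,db.$$

The last integrand is nonnegative and bounded, which proves (a).

Differentiating Eq. 2 in $x$ gives

$$F_T'(x)=h(F)\,\ell\int_\varepsilon^F\frac{db}{h(b)(x-b)^2}. \tag{3}$$

Insert $h(x)/h(b)=1+\gamma(x)(x-b)+O((x-b)^2)$ and $h(F)/h(x)=1+O(\ell)$ to obtain

$$F_T'(x)=1+\gamma(x)\,\ell\log(1/\ell)+O(\ell).$$

Since $f_T'=F_T'\,\gamma(F)/\gamma(x)$ and $s=\gamma(x)\ell+O(\ell^2)$, part (b) follows for small $\ell$. If $\ell$ is bounded below, then $s$ lies between positive constants. So does $f_T'$, by Eq. 3 and $F\ge\theta>\varepsilon$. Part (b) then holds after enlarging the constant. ∎

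### B. Proof of Theorem 1

**The Case $p<1$.** Choose $\alpha,\beta$ attaining $\kappa_{\mathcal M},\kappa_{\mathcal R}$. Choose $\eta\in(0,x_\beta-\theta)$ so that the rate of mode $\beta$ exceeds $\kappa_{\mathcal M}$ on $[x_\beta-\eta,x_\beta]$.

Suppose an admissible schedule has error $E\le(x_\alpha-\varepsilon)/2$. Since $\kappa$ is nondecreasing, Lemma 1(a) gives $E\ge c\sum_g e^{-\kappa_{\mathcal M}T_g}$. A generation that starts with mode $\beta$ in $[x_\beta-\eta,x_\beta]$ lowers it by at most $Ce^{-\kappa_{\mathcal M}T_g}$. These generations must lower it by at least $\eta$ in total. Hence $E\ge c\eta/C$, which proves (i).

**Upper Bound for $p>1$ and $D\ge2$.** Let $N_\beta(T)$ be the number of generations of duration $T$ needed to bring $\beta\in\mathcal R$ to $\theta$ or below. Fix $\eta>0$. Cut $[\theta,x_\beta]$, from the top, into $O(T/\eta)$ intervals $I_0,I_1,\dots$ of length $\eta/T$, with the last possibly shorter. At most $1+(\eta/T)/\inf_{I_j}\ell_T$ generations start in $I_j$.

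On $[\theta,x_\beta]$ we have $\kappa'\ge c$, so Lemma 1(a) gives $\inf_{I_j}\ell_T\ge c\,e^{-\kappa_\beta T+cj\eta}$ for every $j$. For fixed $j$ and $T\to\infty$, it gives

$$\inf_{I_j}\ell_T=(1+o(1))\,A_\beta\,e^{-\kappa_\beta T+\kappa_\beta\gamma_\beta j\eta}.$$

By dominated convergence,

$$\limsup_{T\to\infty}Te^{-\kappa_\beta T}N_\beta(T)\le\frac{\eta}{A_\beta}\sum_{j\ge0}e^{-\kappa_\beta\gamma_\beta j\eta}.$$

The right side tends to $1/(A_\beta\gamma_\beta\kappa_\beta)$ as $\eta\to0$. Therefore

$$\max_{\beta\in\mathcal R}N_\beta(T)\le(1+o(1))\frac{e^{\kappa_{\mathcal R}T}}{K\kappa_{\mathcal R}T}.$$

For any fixed $\eta>0$ and all large $G$, it follows that the common stopping time defined by

$$q:=e^{-\kappa_{\mathcal R}T}=\frac{1+\eta}{KG\log G} \tag{4}$$

is admissible, since $\kappa_{\mathcal R}T\sim\log G$.

While a maintained mode is within $T^{-2}$ of its original strength, Lemma 1(a) bounds its loss per generation by $(1+o(1))Bq^p$. As $Gq^p=o(T^{-2})$, induction keeps it in that range for all $G$ generations. The error is thus at most $(1+o(1))BGq^p$. Letting $\eta\to0$ gives the upper bound.

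**Lower Bound for $p>1$ and $D\ge2$.** It suffices to consider admissible schedules whose errors $E$ tend to zero. Put $q_g=e^{-\kappa_{\mathcal R}T_g}$. Lemma 1(a), applied to a mode attaining $B$, and Jensen's inequality give

$$E\ge(1-o(1))B\sum_gq_g^p\ge(1-o(1))BG^{1-p}\Big(\sum_gq_g\Big)^p. \tag{5}$$

Take $\beta$ attaining $K$, and fix $\bar A>A_\beta$ and $\bar\gamma>\gamma_\beta$. Choose $u_*\in(0,x_\beta-\theta)$ so that, for $0\le u\le u_*$,

$$A(x_\beta-u)\le\bar A,\qquad \kappa(x_\beta-u)\ge\kappa_{\mathcal R}(1-\bar\gamma u)>0.$$

Set $u_g=x_\beta-x_\beta^g$, $L=\log(G\log^2G)$ and $\bar q_g=\max(q_g,e^{-L})$. If $u_{g-1}\le u_*$, Lemma 1(a) gives

$$u_g-u_{g-1}\le\bar A\,\bar q_g^{\,1-\bar\gamma u_{g-1}}\le\bar A\,\bar q_g\,e^{\bar\gamma Lu_{g-1}}.$$

Using $1-e^{-t}\le t$, we deduce

$$e^{-\bar\gamma Lu_{g-1}}-e^{-\bar\gamma Lu_g}\le\bar A\bar\gamma L\,\bar q_g.$$

Sum up to the first $g$ with $u_g>u_*$, which exists by admissibility:

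$$1-e^{-\bar\gamma Lu_*}\le\bar A\bar\gamma L\Big(\sum_gq_g+\frac1{\log^2G}\Big).$$

Since $L\sim\log G$ and $\bar A\bar\gamma$ is arbitrarily close to $K$, we obtain $\sum_gq_g\ge(1-o(1))/(K\log G)$. Eq. 5 completes the bound.

**The Case $p>1$ and $D=1$.** Here $A(x)=x-\varepsilon$ and

$$x^G-\varepsilon=(x-\varepsilon)\prod_g(1-e^{-\delta T_g}).$$

The choice $q_g=K_1/G$ is admissible for large $G$, and has error $(1+o(1))BK_1^pG^{1-p}$. Conversely, admissibility requires $-\sum_g\log(1-q_g)\ge K_1$. Eq. 5 still holds, and shows that $\max_gq_g\to0$ when $E\to0$. Hence $\sum_gq_g\ge(1-o(1))K_1$, and Eq. 5 gives the matching lower bound. ∎

### C. Proof of Theorem 2

Put $\xi_0=\log h(x)$ and $\xi_\theta=\log h(\theta)$, so that $\xi_\theta<\xi_0-S$. The initial gap is $d_0=\xi_0-\log h(x-\Delta)=\Theta(\Delta)$.

**Necessity.** Let $\Phi=f_{T_G}\circ\dots\circ f_{T_1}$ for a successful schedule. Suppose $\xi\le\xi_0$ and $\zeta=\Phi(\xi)\ge\xi_\theta$. The losses $s_g$ along this trajectory sum to $\xi-\zeta$. Lemma 1(b) and concavity of $s\log(1/s)$ give

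$$\log\Phi'(\xi)\le(\xi-\zeta)\log\frac{G}{\xi-\zeta}+C\le(\xi_0-\zeta)\log G+C.$$

The increasing map $\Phi$ sends $[\xi_0-d_0,\xi_0]$ onto an interval containing $[\xi_\theta,\xi_0-S]$. Integrating the derivative of its inverse,

$$d_0\ge c\int_{\xi_\theta}^{\xi_0-S}G^{-(\xi_0-\zeta)}\,d\zeta\ge\frac{c\,G^{-S}}{\log(2G)}. \tag{6}$$

**Sufficiency.** Let $G$ be large. Choose each $T_g$ so that the first mode loses exactly $S/G$ in the coordinate $\xi$. This is possible because $F_T(x)$ takes every value in $(\varepsilon,x)$. The first mode then ends at $x-\rho$.

Suppose for contradiction that the second mode ends above $\theta$. Then Lemma 1(b) applies everywhere between the two modes in every generation. Their gap $d_g$ also stays below $\xi_0-\xi_\theta$.

Fix a generation. Let $C_0$ be the constant in Lemma 1(b), and put $y(\xi)=\log(1/s(\xi))-C_0$. Then

$$y'=\frac{f_T'-1}{s}\ge\frac{\log f_T'}{s}\ge y.$$

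At the first mode, $y$ equals $L:=\log(G/S)-C_0$. At distance $d$ below it, we therefore have $y\le Le^{-d}$. Consequently,

$$d_{g+1}-d_g\ge\frac SG\,\varphi(d_g),\qquad\varphi(d)=e^{L(1-e^{-d})}-1.$$

For $L\ge4$ and $d\le1/L$ we have $\varphi(d)\ge Ld$. This follows from $e^t-1\ge t+t^2/2$ and $1-e^{-d}\ge d-d^2/2\ge d/2$. For $1/L\le d\le\xi_0-\xi_\theta$ we have $\varphi(d)\ge ce^{cLd}$.

Suppose $d_0\ge e^{b-LS}/L$, where $b$ is a constant to be chosen. The gap reaches $1/L$ within

$$1+\frac{LS-b}{\log(1+LS/G)}=G-\frac{bG}{LS}+O(L)$$

generations. It then spends at most $1+C(G/L)e^{-cj}$ generations in $[j/L,(j+1)/L)$. There are $O(L)$ such intervals, so they account for at most $C(L+G/L)$ generations, with $C$ independent of $b$. For large enough $b$ and all large $G$, the total is less than $G$. This is a contradiction.

Thus $d_0\ge CG^{-S}/\log G$ is sufficient. Inverting this condition and Eq. 6 proves the theorem. ∎

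### D. One Random Generation

Let the parent map $W$ have singular values $\sigma_1\ge a_1\ge\dots\ge a_m\ge0$ and singular vectors $u_i,v_i$. Let $W'$ be the child's map at time $T$. Write $X,X'$ for their rank-$k$ truncations. For $D=2$ and $\delta=1$, the solution of Eq. 1 is

$$F_T(\mu)=\Big(\varepsilon^{-1}e^{-2\mu T}+2\int_0^Te^{-2\mu t}dt\Big)^{-1}.$$

This formula is increasing in $\mu$ on all of $\mathbb R$.

**Lemma 2.** *(a) For every initialization, $T>0$ and $i\le m$, we have $\sigma_i(W')\le F_T(a_i)$.*

*There are $T_0,c,C>0$, independent of $W$, such that the following hold for $T\ge T_0$.*

*(b) If $a_i\ge\theta$, then $\mathbb E(a_i-\sigma_i(W'))_+\le CTe^{-2a_iT}$.*

*(c) If $a_k\ge(\sigma_k+\sigma_{k+1})/2$ and $a_{k+1}\le\sigma_{k+1}$, then*

$$\|\mathbb E(X'-X)\|\le CTe^{-2a_kT},\qquad ce^{-2a_kT}\le\mathbb E\|X'-X\|^2\le CTe^{-2a_kT}.$$

**Proof:** *Step 1: the exact solution.* Put

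$$H=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad Q=\begin{pmatrix}W^2\\(W^1)^T\end{pmatrix},\qquad Z=QQ^T.$$

The balance relation $(W^2)^TW^2=W^1(W^1)^T$ holds initially and is conserved. Hence $\dot Q=HQ-\frac12QQ^TQ$ and $\dot Z=HZ+ZH-Z^2$. Differentiation verifies that, with $Q_0=Q(0)$, the solution at time $T$ is

$$Z=e^{HT}Q_0M^{-1}Q_0^Te^{HT},\qquad M=I+Q_0^T\Gamma Q_0,\qquad\Gamma=\int_0^Te^{2Ht}dt. \tag{7}$$

By the Woodbury identity,

$$Z=\Lambda^{1/2}(I-N)\Lambda^{1/2},\qquad\Lambda=e^{2HT}\Gamma^{-1},\qquad N=(I+\Gamma^{1/2}Q_0Q_0^T\Gamma^{1/2})^{-1}. \tag{8}$$

For any $Y$, let $\mathcal Z(Y)$ be twice the positive part of $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Balance implies $Z=\mathcal Z(W')$, so the leading eigenvalues of $Z$ are $2\sigma_i(W')$.

Since $Q_0^TQ_0=2\varepsilon I$, we have $Q_0Q_0^T\preceq2\varepsilon I$ and $N\succeq(I+2\varepsilon\Gamma)^{-1}$. Eq. 8 then gives $Z\preceq2F_T(H)$. Monotonicity of eigenvalues proves (a).

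*Step 2: the initial overlap.* Use the eigenbasis of $H$ formed by $e_{\pm i}=(u_i,\pm v_i)/\sqrt2$ and $n-m$ further null vectors $(0,z)$. Write $\mu_j$ for the eigenvalue of $e_j$, and put $r_j=Q_0^Te_j$. Let $P$ have rows $r_1^T,\dots,r_m^T$. With $U=(u_i)$ and $V=(v_i)$,

$$P=\sqrt{\varepsilon/2}\,(U^TU_0+V^TV_0).$$

Fix a unit vector $w\in\mathbb R^m$. Then $U_0^TUw$ is a unit vector independent of $b=V_0^TVw$. The vector $b$ has density proportional to $(1-|b|^2)^{(n-m-2)/2}$ on the unit ball. For $0<t\le1$, it follows that

$$\Pr\big(|U_0^TUw+b|\le3t\big)\le Ct^{m+(n-m-2)/2}.$$

The map $w\mapsto U_0^TUw+V_0^TVw$ is 2-Lipschitz, and the sphere has a $t$-net of size $Ct^{1-m}$. A union bound gives

$$\Pr\big(\sigma_m(P)\le t\sqrt{\varepsilon/2}\big)\le Ct^{(n-m)/2}.$$

As $n-m\ge5$, the matrix $P$ is almost surely invertible and $\mathbb E\|P^{-1}\|^2\le C$.

*Step 3: the leading block.* Let $T\ge1$ and $a_i\ge\theta$, and define

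$$\eta^2=T(1+\|P^{-1}\|^2)e^{-2a_iT},\qquad\text{so that}\qquad\mathbb E\eta^2\le CTe^{-2a_iT}.$$

Completing the square gives

$$N_{jj}=\min_w\big(|e_j-\Gamma^{1/2}Q_0w|^2+|w|^2\big).$$

For $1\le j\le i$, take $w$ to be $\Gamma_{jj}^{-1/2}$ times column $j$ of $P^{-1}$. Coordinates $1,\dots,m$ of the residual vanish. Every other coordinate $l$ has $\mu_l\le0$, and hence $\Gamma_{ll}\le T$. Using also $N^2\preceq N$,

$$|Ne_j|^2\le N_{jj}\le(1+2\varepsilon T)\|P^{-1}\|^2/\Gamma_{jj}\le C\eta^2. \tag{9}$$

The diagonal matrix $\Lambda$ is bounded. For $1\le j\le i$, it satisfies $\Lambda_{jj}=2a_j+O(e^{-2a_iT})$ and $\Lambda_{-j,-j}=O(e^{-2a_iT})$. Also $|N_{jl}|^2\le N_{jj}N_{ll}$. Eqs. 8 and 9 now give, for $1\le j,l\le i$,

$$Z_{jl}=2a_j\mathbf 1_{j=l}+O(\eta^2),\qquad Z_{j,-l}=O(\eta^2),\qquad Z_{-j,-l}=O(\eta^2),$$

$$Ze_j=2a_je_j+O(\eta),\qquad Ze_{-j}=O(\eta).$$

Since $W'$ is the upper right block of $Z$, in the singular bases of $W$ it has the form

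$$W'=\begin{pmatrix}\operatorname{diag}(a_1,\dots,a_i)+O(\eta^2)&O(\eta)\\O(\eta)&W''\end{pmatrix}. \tag{10}$$

Passing to a submatrix cannot increase singular values. Thus $\sigma_i(W')\ge a_i-C\eta^2$, which proves (b).

*Step 4: the upper bounds in (c).* Take $i=k$. Let $\Omega$ be the off-diagonal block part of Eq. 10. Let $\bar W$ be block diagonal with blocks $\operatorname{diag}(a_1,\dots,a_k)$ and $W''$.

Suppose $\eta\le\eta_0$, a small constant. Part (a) and Weyl's inequality give

$$\min(a_k,\sigma_1(W''))\le\sigma_{k+1}(\bar W)\le\sigma_{k+1}+C\eta_0.$$

For small $\eta_0$, this places $\sigma_1(W'')$ below $a_k$ by a fixed gap. The truncation map $\mathcal T$ therefore satisfies $\mathcal T(\bar W)=X$. Near $\bar W$ it is smooth with uniformly bounded first and second derivatives, because $\mathcal T(Y)$ is $Y$ multiplied by a gapped spectral projector of $YY^T$. Taylor's theorem gives

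$$X'-X=\mathbf 1_{\eta\le\eta_0}\,d\mathcal T_{\bar W}(\Omega)+O(\eta^2),\qquad\|X'-X\|\le C\eta.$$

Both statements also hold when $\eta>\eta_0$, since $X$ and $X'$ are bounded.

Let $J_u=I-2\sum_{j\le k}u_ju_j^T$ and $J_v=I-2\sum_{j\le k}v_jv_j^T$. Replacing $(U_0,V_0)$ by $(J_uU_0,J_vV_0)$ preserves the distribution of the initialization. Since $J_uWJ_v=W$, it replaces $W'$ by $J_uW'J_v$. This fixes $\bar W$ and negates $\Omega$. It also fixes $\eta$, because it only negates some rows of $P$. The linear term therefore has mean zero, and both upper bounds follow.

*Step 5: the lower bound in (c).* We have

$$\mathcal Z(W')=\mathcal Z(X')+\mathcal Z(W'-X'),\qquad\mathcal Z(W'-X')\mathcal Z(X')=0,\qquad\mathcal Z(X)e_k=2a_ke_k.$$

Combining these identities,

$$Ze_k-2a_ke_k=\Big(I-\frac{\mathcal Z(W'-X')}{2a_k}\Big)\big(\mathcal Z(X')-\mathcal Z(X)\big)e_k.$$

The map $\mathcal Z$ is Lipschitz, since taking the positive part is projection onto a convex cone. Hence $|Z_{jk}|\le C\|X'-X\|$ for all $j\ne k$.

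Put $y=M^{-1}r_k$. By Eq. 7, $Z_{jk}=e^{(\mu_j+a_k)T}r_j^Ty$. Form $\tilde P$ from $P$ by replacing row $k$ with the row belonging to one null vector $(0,z)$. Every row of $\tilde P$ has an index $j\ne k$ with $\mu_j\ge0$, so

$$e^{a_kT}|\tilde Py|\le C\|X'-X\|. \tag{11}$$

Comparing Eqs. 7 and 8 gives $\Gamma_{kk}r_k^Ty=1-N_{kk}$. As $|r_k|\le\sqrt{2\varepsilon}$, we get $|y|\ge c(1-N_{kk})e^{-2a_kT}$.

The joint distribution of $(P,\tilde P)$ does not depend on $W$. The matrix $\tilde P$ is invertible when $U_0=U$ and $V_0$ is $V$ with column $k$ replaced by $z$. By continuity it is invertible with positive probability. There is thus an event of fixed positive probability on which $\|P^{-1}\|$ and $\|\tilde P^{-1}\|$ are at most a constant. On this event, Eq. 9 gives $N_{kk}\le1/2$ once $T_0$ is large. Eq. 11 then gives $\|X'-X\|\ge ce^{-a_kT}$. ∎

### E. Proof of Theorem 3

Let $G$ be large. For a given schedule put

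$$L=\log G,\qquad\mathcal V=\sum_ge^{-2\sigma_kT_g},\qquad\nu=L\mathcal V+G^{1-2p}.$$

By Lemma 2(a) and induction, $\sigma_i(W_g)$ never exceeds the aligned trajectory started at $\sigma_i$. In particular, $\sigma_i(W_g)\le\sigma_i$ for $i\le k+1$. Splitting at $T=2pL/\theta$ also gives the elementary bound

$$Te^{-2aT}\le C\big(Le^{-2\sigma T}+G^{-2p}\big)\qquad\text{whenever }a\ge\max(\theta,\sigma-1/L). \tag{12}$$

**The Random Walk.** Assume first that $\mathcal V\le G^{-(p-1)/3}$. Then every $T_g\ge T_0$, and $L^2\nu=o(1)$.

Let $\tau$ be the first $g$ with $\|X_g-X_0\|>1/L$. For $g\le\tau$, the parent $W_{g-1}$ has $\sigma_k-1/L\le a_k\le\sigma_k$. Lemma 2(c) therefore applies conditionally on the past.

Split $X_{g\wedge\tau}-X_0$ into a martingale and the sum of its conditional mean increments. By Lemma 2(c) and Eq. 12, the norms of the mean increments sum to at most $C\nu$. The conditional second moments also sum to at most $C\nu$. Doob's inequality and Markov's inequality give

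$$\mathbb E\max_{g\le G}\|X_{g\wedge\tau}-X_0\|^2\le C\nu,\qquad\Pr(\tau\le G)\le CL^2\nu=o(1).$$

Since every $X_g$ is bounded,

$$\mathbb E\max_{g\le G}\|X_g-X_0\|^2\le CL^2\nu. \tag{13}$$

Martingale increments are orthogonal. By the lower bound in Lemma 2(c), the final second moment of the martingale is at least $c\mathcal V\Pr(\tau>G)-C\nu^2$. The mean increments shift the endpoint by at most $C\nu$, so

$$\mathbb E\max_{g\le G}\|X_g-X_0\|^2\ge\mathbb E\|X_{G\wedge\tau}-X_0\|^2\ge c\mathcal V-C\nu^2. \tag{14}$$

**Upper Bound.** Use the common stopping time of Eq. 4, with $\eta=1$, for two aligned modes of strengths $\sigma_k$ and $\sigma_{k+1}$. The comparison with the aligned trajectory gives $\sigma_{k+1}(W_G)\le\theta$ for every draw. Here $\mathcal V=\Theta(G^{1-p}L^{-p})$, so Eq. 13 bounds the squared error by $CG^{1-p}L^{3-p}$.

**Lower Bound.** Take any schedule allowed by Definition 2.

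If $\mathcal V>G^{-(p-1)/3}$, the same comparison and Lemma 1(a) give, for every draw,

$$\|X_G-X_0\|\ge\sigma_k-\sigma_k(W_G)\ge c\min(1,\mathcal V).$$

The squared error is then at least $cG^{-2(p-1)/3}$, which exceeds the claimed bound.

Otherwise, let $\tau'$ be the first $g$ with $\sigma_{k+1}(W_g)<\sigma_{k+1}-1/L$. Removal implies $\Pr(\tau'\le G)\ge1/2$. Lemma 2(b) and Eq. 12 give

$$\frac1{2L}\le\mathbb E\sum_{g\le G\wedge\tau'}\big(\sigma_{k+1}(W_{g-1})-\sigma_{k+1}(W_g)\big)_+\le CL\sum_ge^{-2\sigma_{k+1}T_g}+CG^{1-2p}.$$

Thus $\sum_ge^{-2\sigma_{k+1}T_g}\ge c/L^2$, and Jensen's inequality yields $\mathcal V\ge cG^{1-p}L^{-2p}$. Together with $\mathcal V\le G^{-(p-1)/3}$, this implies $\nu^2=o(\mathcal V)$. Eq. 14 now bounds the squared error below by $cG^{1-p}L^{-2p}$. ∎
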